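\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\E}{\mathrm{E}}

\title{Bayesian Simultaneous Quantile Regression\\ When the Quantile Curves Are Not Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior distribution in simultaneous linear quantile regression when the true quantile curves are not straight lines. Under the random B-spline series prior, it concentrates on the families of non-crossing lines that make the fitted rank uniform and minimize its mutual information with the predictor. If the true curves are within $\epsilon$ of linear and the conditional density is $\alpha$-H\"older, the largest asymptotic bias has exact order $\epsilon^{\alpha/(1+\alpha)}$ for $\alpha\le1$, $\epsilon^{(2\alpha-1)/(1+\alpha)}$ for $1\le\alpha\le2$, and $\epsilon$ for $\alpha\ge2$. Without a bound on smoothness, uniformity of the rank is the only property of the limit that survives arbitrarily small perturbations. At sample size $n$ the critical size of a perturbation is $1/n$. Moving the quantile curves by $o(1/n)$ leaves the limit unchanged, whereas any larger order can reverse the slope at every level. As an application, we show that fine heaping of the response acts as an $L_0$ penalty on the slope function and can erase a trend completely.
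\end{abstract}

\section{Introduction}

Quantile regression is used when a predictor may act differently on different parts of the response distribution, as time may act on weak and strong hurricanes. The conditional quantiles are usually modelled by straight lines. They are seldom exactly straight, so one needs to know that a small departure from linearity causes only a small error.

For a single quantile level this is well understood. Angrist et al.\ \cite{ACF} showed that the limit of the Koenker--Bassett estimator \cite{KB} minimizes a weighted mean squared distance to the true quantile curve. If the conditional density is bounded above and below, a curve within $\epsilon$ of a line is therefore estimated with asymptotic bias $O(\epsilon)$. The Bayesian method of Yu and Moyeed \cite{YM} rests on the same loss function.

Lines fitted separately may cross. Reich et al.\ \cite{RFD}, Tokdar and Kadane \cite{TK} and Yang and Tokdar \cite{YT} avoid this by assuming
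$$Q(\tau|x)=\beta_0(\tau)+x\beta_1(\tau)\quad\text{for all }\tau\in(0,1),$$
which determines a conditional density and hence a likelihood. Das and Ghosal \cite{DG} gave a convenient version, in which both variables are mapped to the unit interval and the coefficient functions receive a monotone B-spline series prior. Modelling the levels jointly can also reduce the variance \cite{CLWY}. However, the consistency results in \cite{TK,YT,DG} require every quantile curve to be exactly linear. Monotone transformations of the variables cannot ensure this; for instance, a non-monotone curve stays non-monotone.

In a misspecified model the posterior is expected to approach the Kullback--Leibler projection of the truth \cite{Berk,KV,RSM}, although this can fail for non-convex models \cite{GO}. Posteriors can also be sensitive to small perturbations \cite{OSS,MD}. These general results do not say where the projection lies in the simultaneous quantile model, or how far it is from the true quantiles. To our knowledge, neither question has been studied.

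We answer both in the setting of \cite{DG}. Theorem \ref{t:limit} identifies the limit of the posterior. Theorem \ref{t:bias} gives the exact order of its bias at every smoothness level, and shows that the $O(\epsilon)$ guarantee of single-level regression holds precisely from smoothness two onwards. The reason is that the likelihood rewards lines for following ridges of the density, including ridges too narrow to affect the quantiles. Theorem \ref{t:osc} computes this reward exactly, and Corollary \ref{c:all} describes all the limits it can produce. Theorem \ref{t:tol} shows that the critical size of a perturbation is $1/n$, far below the sampling error of a regression quantile.

\section{Model Assumptions}

Let $(X_i,Y_i)$, $i\le n$, be a random sample from a law $P_0$ on $[0,1]^2$. The law $G$ of $X$ is fixed throughout and has a positive Lebesgue density. We write $f_0$, $F_0$ and $Q_0$ for the conditional density, distribution function and quantile function of $Y$, and assume the following.

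\medskip
(A) The function $f_0$ is continuous on $[0,1]^2$, and $1/L\le f_0\le L$ for a constant $L\ge2$.
\medskip

\noindent We do not assume that $Q_0$ is linear in $x$.

Identify a point $\ell\in[0,1]^2$ with the line $\ell(x)=x\ell_1+(1-x)\ell_2$. The fitted model is
\begin{equation}\label{model}
Q_\xi(\tau|x)=x\xi_1(\tau)+(1-x)\xi_2(\tau),
\end{equation}
so $\xi(\tau)$ is the line at level $\tau$ and $\beta_1=\xi_1-\xi_2$ is the slope. Let $\Xi$ be the set of pairs of non-decreasing, left-continuous maps from $(0,1)$ to $[0,1]$. With the $L_1$ metric it is compact, by Helly's theorem. Let $\Xi_a$ consist of the absolutely continuous pairs with $\xi(0+)=(0,0)$ and $\xi(1-)=(1,1)$, extended to $[0,1]$. By P\'olya's theorem, convergence in $\Xi$ to a point of $\Xi_a$ is uniform. Hence every uniform neighbourhood of a compact subset of $\Xi_a$ contains an $L_1$ neighbourhood of it.

Let $P_\xi$ be the law of $(X,Q_\xi(U|X))$, where $U$ is uniform and independent of $X$, and let $F_\xi$ be its conditional distribution function. The map $\xi\mapsto P_\xi$ is weakly continuous. A prime denotes differentiation in the level. For $\xi\in\Xi_a$ put
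$$q_\xi=Q_\xi',\qquad T_\xi(\tau,x)=F_0(Q_\xi(\tau|x)|x),\qquad r_\xi=T_\xi'=f_0(Q_\xi|x)\,q_\xi .$$
A bar denotes integration in $x$ against $G$, and $\Ent(r)=\int r\log(r/\bar r)\,dG$. We call $\xi\in\Xi$ \emph{calibrated} if
$$P_0\{Y\le Q_\xi(\tau|X)\}=\tau\quad\text{for all }\tau\in(0,1).$$
This is probabilistic calibration in the sense of \cite{GBR}. Finally, let
$$K(\xi)=\KL(P_0,P_\xi),\qquad K^*=\inf_\Xi K,\qquad \Xi^*(P_0)=\{\xi\in\Xi:K(\xi)=K^*\}.$$
We shall use the Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE},
\begin{equation}\label{DV}
\KL(P,\tilde P)=\sup_\phi\,\{P\phi-\log\tilde Pe^{\phi}\},
\end{equation}
where $\phi$ may range over either the bounded continuous or the bounded measurable functions.

\begin{lemma}\label{l:K}
\textup{(i)} The function $K$ is lower semicontinuous on $\Xi$ and infinite outside $\Xi_a$. On $\Xi_a$,
\begin{equation}\label{split}
K(\xi)=\iint r_\xi\log r_\xi\,d\tau\,dG=\int_0^1\bar r_\xi\log\bar r_\xi\,d\tau+I(\xi),\qquad I(\xi)=\int_0^1\Ent(r_\xi)\,d\tau .
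\end{equation}
Here $I(\xi)$ is the mutual information between $X$ and the line of $\xi$ through $(X,Y)$, so it depends only on the set of lines of $\xi$.

\textup{(ii)} Calibrated elements belong to $\Xi_a$ and are Lipschitz, with a constant depending only on $L$ and $G$. For each $\xi\in\Xi_a$ there is a unique calibrated $\xi^c$ with the same set of lines. It satisfies $K(\xi^c)=I(\xi)\le K(\xi)$, with equality only if $\xi=\xi^c$.
\end{lemma}

\begin{proof}
Semicontinuity follows from \eqref{DV}. If $K(\xi)<\infty$, then for some $x\in(0,1)$ Lebesgue measure on $[0,1]$ is absolutely continuous with respect to $F_\xi(\cdot|x)$. Then $Q_\xi(\cdot|x)$ runs continuously from $0$ to $1$. Its Stieltjes measure, which is the image of Lebesgue measure under $F_\xi(\cdot|x)$, gives no mass to null sets. So $Q_\xi(\cdot|x)$ and its two monotone summands are absolutely continuous.

For $\xi\in\Xi_a$, the laws $P_0$ and $P_\xi$ are the images of $r_\xi\,d\tau\,dG$ and $d\tau\,dG$ under $(\tau,x)\mapsto(x,Q_\xi(\tau|x))$. The ratio $r_\xi$ is a function of the image, because it vanishes on intervals where $Q_\xi(\cdot|x)$ is constant. This gives \eqref{split}. The fitted rank $F_\xi(Y|X)$ has conditional density $r_\xi$, so $I(\xi)$ is its mutual information with $X$. A point with $0<x<1$ lies on exactly one line of $\xi$, and this line and the rank determine each other.

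For lines $\ell\le\tilde\ell$, Condition (A) gives
$$P_0\{\ell(X)<Y\le\tilde\ell(X)\}\ge L^{-1}\min(\E X,1-\E X)\,|\tilde\ell-\ell|_1 .$$
This proves the first claim of (ii). It also shows that $\xi=\xi^c\circ\bar T_\xi$ defines $\xi^c$. The rest follows from \eqref{split}.
\end{proof}

A decomposition like \eqref{split} is familiar in independent component analysis \cite{Cardoso}.

\section{Regression with Spline}

We use the prior $\Pi$ of \cite{DG}. Fix a degree $m\ge1$, and let $B_{1,m},\dots,B_{k+m,m}$ be the B-spline basis for $k$ equal subintervals of $[0,1]$. Given $k$, the functions $\xi_1$ and $\xi_2$ are independent copies of $\sum_j\theta_jB_{j,m}$. Here $\theta_1=0$, $\theta_{k+m}=1$, and the spacings $\gamma_j=\theta_{j+1}-\theta_j$ are uniform on the simplex. The prior $\pi$ on $k$ satisfies the following condition, as a geometric distribution does.

\medskip
(B) For some $c_1,c_2>0$ we have $e^{-c_1k}\le\pi(k)\le e^{-c_2k}$ for all large $k$.
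\medskip

\noindent The likelihood is $\prod_if_\xi(Y_i|X_i)$, where $f_\xi(y|x)=1/q_\xi(F_\xi(y|x)|x)$.

Let $0=t_1^*<\dots<t_{k+m}^*=1$ be the knot averages. Their spacings lie in $[1/(mk),1/k]$, and \cite{deBoor}
\begin{equation}\label{deriv}
\Big(\sum_j\theta_jB_{j,m}\Big)'=\sum_{j=1}^{k+m-1}\frac{\gamma_j}{t_{j+1}^*-t_j^*}\,B_{j,m-1}.
\end{equation}
Each basis is a non-negative partition of unity. The support of $B_{j,m-1}$ consists of at most $m$ knot intervals and contains $[t_j^*,t_{j+1}^*]$. For integrable $\psi$ put
$$\omega(\psi,h)=h^{-1}\iint_{|\tau-v|\le h}|\psi(\tau)-\psi(v)|\,d\tau\,dv,$$
which tends to zero with $h$.

\begin{lemma}\label{l:mass}
Let $\xi\in\Xi_a$ satisfy $\nu\le\xi_1',\xi_2'\le1/\nu$, and let $0<\eta<\nu/2$. For every $k\ge2$ there is a set $\mathcal B$ with $\Pi(\mathcal B|k)\ge e^{-C_\eta k}$ whose elements $s$ satisfy
$$\nu/2\le s_1',s_2'\le2/\nu,\qquad\|s-\xi\|_\infty\le C/(\nu k),\qquad\|s'-\xi'\|_1\le C\{\eta+\omega(\xi',m/k)\}.$$
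Here $C$ depends only on $m$, and $C_\eta$ only on $m$ and $\eta$.
\end{lemma}

\begin{proof}
Let each free coefficient of $s_i$ lie within $\eta/(2mk)$ of $\xi_i(t_j^*)$. Then $s_i(\tau)$ is within $\eta/k$ of a convex combination of values of $\xi_i$ at distance $O(1/k)$ from $\tau$. By \eqref{deriv}, $s_i'(\tau)$ is within $\eta$ of a convex combination of averages of $\xi_i'$. These averages are over intervals of length at least $1/(mk)$ contained in $[\tau-m/k,\tau+m/k]$. The three bounds follow. The coefficients are increasing, so the prior mass is $\{(k+m-2)!\,(\eta/(mk))^{k+m-2}\}^2\ge e^{-C_\eta k}$.
\end{proof}

\section{Large-sample Properties}

We say that the posterior \emph{concentrates} on a set if the posterior probability of every uniform neighbourhood of the set tends to one in probability.

\subsection{Limit of the Posterior}

The next lemma is a form of the argument of Schwartz \cite{Schwartz}; see \cite{KV,RSM} for other versions under misspecification.

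\begin{lemma}\label{l:post}
Let the sample of size $n$ come from a law $P_n$ with conditional density $f_n>0$. Let $\mathcal C\subset\Xi$ be closed, and suppose that for some real $t$:

\textup{(i)} there are sets $\mathcal B_n$ with $\Pi(\mathcal B_n)=e^{-o(n)}$, on which $\log(f_s/f_n)$ is uniformly bounded and $\limsup_n\sup_{s\in\mathcal B_n}\KL(P_n,P_s)<t$;

\textup{(ii)} each point of $\mathcal C$ has a neighbourhood $\mathcal O$ and uniformly bounded functions $\phi_n$ such that $\liminf_n\{P_n\phi_n-\sup_{s\in\mathcal O}\log P_se^{\phi_n}\}>t$.

\noindent Then the posterior probability of $\mathcal C$ tends to zero in probability.
\end{lemma}

\begin{proof}
Put $R_n(s)=\prod_i(f_s/f_n)(Y_i|X_i)$. By (i), Jensen's inequality on $\mathcal B_n$ and Chebyshev's inequality, $\int R_n\,d\Pi\ge e^{-nt}$ with probability tending to one. Next,
$$\E\Big[e^{\sum_i\phi_n(X_i,Y_i)}\int_{\mathcal O}R_n\,d\Pi\Big]\le\sup_{s\in\mathcal O}(P_se^{\phi_n})^n,$$
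and $\sum_i\phi_n(X_i,Y_i)=nP_n\phi_n+O_P(\sqrt n)$. So (ii) gives $\int_{\mathcal O}R_n\,d\Pi=o_P(e^{-nt})$. Finitely many sets $\mathcal O$ cover $\mathcal C$.
\end{proof}

\begin{theorem}\label{t:limit}
Under \textup{(A)} and \textup{(B)}, the set $\Xi^*(P_0)$ is non-empty and compact, and it consists of the calibrated minimizers of $I$. The posterior concentrates on $\Xi^*(P_0)$.
\end{theorem}

\begin{proof}
The first sentence follows from Lemma \ref{l:K}. By \eqref{split}, $K$ is continuous under bounded $L_1$ convergence of $\xi'$. Mix a minimizer with a small multiple of $\tau\mapsto(\tau,\tau)$, and apply Lemma \ref{l:mass} with a large fixed $k$. For every $\eta>0$ we obtain a set $\mathcal B$ such that
\begin{equation}\label{box}
\Pi(\mathcal B)>0,\qquad\sup_{\mathcal B}K<K^*+\eta,\qquad\sup_{s\in\mathcal B}\|\log f_s\|_\infty<\infty .
\end{equation}
If $\mathcal C$ is closed and disjoint from $\Xi^*(P_0)$, choose $t$ with $K^*<t<\min_{\mathcal C}K$. Lemma \ref{l:post} applies, by \eqref{box} and by \eqref{DV} with continuous $\phi$.
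\end{proof}

The prior enters only through \eqref{box}. The limit is therefore the same for logistic Gaussian process priors with full support, of the kind used in \cite{TK}.

The direction of a trend is protected by a monotone likelihood ratio.

\begin{proposition}\label{p:sign}
Suppose that $f_0(y|x)f_0(\tilde y|\tilde x)\ge f_0(\tilde y|x)f_0(y|\tilde x)$ whenever $x<\tilde x$ and $y<\tilde y$. Then every $\xi\in\Xi^*(P_0)$ has $\beta_1\ge0$ at all levels.
\end{proposition}

\begin{proof}
Otherwise $\beta_1<0$ on an interval $(\tau_1,\tau_2)$ at whose ends it vanishes. Let $H$ be the distribution function of $Y$. On this interval replace $\xi(\tau)$ by the horizontal line at height $H^{-1}(\tau)$. Since $\xi$ is calibrated, the result is a calibrated element $s$. Integrating over $[\tau_1,\tau_2]\times[0,1]$ against $d\tau\,dG$,
$$K(\xi)-K(s)=\iint r_\xi\log(r_\xi/r_s)+\iint(r_\xi-r_s)\log r_s .$$
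The densities $r_\xi$ and $r_s$ differ on this rectangle but have the same two marginals, so the first term is positive.

For the second term we use the concordance argument of Tchen \cite{Tchen}. The function $\log r_s$ is continuous and supermodular. Up to functions of one variable it therefore equals $\mu((\tau,\tau_2]\times(x,1])$ for a finite measure $\mu\ge0$. By Fubini's theorem the second term is $\int\Delta\,d\mu$, where $\Delta(\tau,x)=\int_0^x(T_\xi-T_s)(\tau,\cdot)\,dG$. The last integrand changes sign once, from positive to negative, and has total integral zero. Hence $\Delta\ge0$ and $K(\xi)>K(s)$, a contradiction.
\end{proof}

\subsection{Size of the Bias}

Let $\mathcal F(\alpha,\epsilon)$ be the class of densities satisfying (A) and
$$\sup_x\|f_0(\cdot|x)\|_{C^\alpha}\le L,\qquad\inf_{\xi\in\Xi}\|Q_0-Q_\xi\|_\infty\le\epsilon .$$
For $j<\alpha\le j+1$, the $C^\alpha$ norm is the largest of the supremum norms of the derivatives of order at most $j$ and the $(\alpha-j)$-H\"older constant of the $j$th derivative. For $\alpha=0$ it is the supremum norm.

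\begin{theorem}\label{t:bias}
Define
$$\kappa(\alpha)=\begin{cases}\alpha/(1+\alpha),&0\le\alpha\le1,\\ (2\alpha-1)/(1+\alpha),&1\le\alpha\le2,\\ 1,&\alpha\ge2.\end{cases}$$
There are constants $c,C>0$, depending only on $\alpha$, $L$ and $G$, such that for all small $\epsilon$:

\textup{(i)} $\|Q_\xi-Q_0\|_\infty\le C\epsilon^{\kappa(\alpha)}$ for every $f_0\in\mathcal F(\alpha,\epsilon)$ and every $\xi\in\Xi^*(P_0)$;

\textup{(ii)} for some $f_0\in\mathcal F(\alpha,\epsilon)$, every $\xi\in\Xi^*(P_0)$ has $\|Q_\xi-Q_0\|_\infty\ge c\,\epsilon^{\kappa(\alpha)}$.
\end{theorem}

For Lipschitz densities, for example, a departure of size $\epsilon$ can cause a bias of order $\sqrt\epsilon$. The proof is in Sections \ref{a:upper} and \ref{a:lower}.

\subsection{Fine Oscillations of the Density}\label{s:osc}

We now determine what happens when the quantiles converge but the densities do not. Let $\zeta\in\Xi_a$ have continuous positive derivatives on $[0,1]$, and let $\Sigma=\zeta([0,1])$ be its set of lines. Let $w$ be continuous, positive and $1$-periodic with $\int_0^1w=1$, and put $c_w=\int_0^1w\log w$. Let $P_N$ have conditional density
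\begin{equation}\label{fN}
f_N(y|x)=f_0(y|x)\,w(NF_\zeta(y|x))/Z_N(x),
\end{equation}
where $Z_N$ normalizes. This density has $N$ ridges along the lines of $\Sigma$.

Substituting $v=F_\zeta(y|x)$ turns the unnormalized distribution function into a primitive of $r_\zeta(v,x)w(Nv)$. Hence $Z_N\to1$, $F_N\to F_0$ and $Q_N\to Q_0$ uniformly. If $f_0$ is Lipschitz and $\zeta\in C^2$, an integration by parts gives
\begin{equation}\label{close}
\|Q_N-Q_0\|_\infty=O(1/N).
\end{equation}
Put $A(\xi)=\{\tau:\xi(\tau)\notin\Sigma\}$ and define
$$J(\xi)=K(\xi)+c_w\int_{A(\xi)}\bar r_\xi\,d\tau\quad\text{on }\Xi_a,\qquad J=\infty\quad\text{elsewhere}.$$
Here $K$, $r_\xi$ and calibration still refer to $P_0$. For calibrated $\xi$ the penalty is $c_w\Leb A(\xi)$.

\begin{theorem}\label{t:osc}
Assume \textup{(A)} and \textup{(B)}. The minimizers of $J$ form a non-empty compact set $\Xi^\dagger$ of calibrated elements.

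\textup{(i)} Every uniform neighbourhood of $\Xi^\dagger$ contains $\Xi^*(P_N)$ for all large $N$.

\textup{(ii)} If the sample of size $n$ comes from $P_{N_n}$, where $N_n\to\infty$ and $N_n/n\to0$, then the posterior concentrates on $\Xi^\dagger$.

\textup{(iii)} If $c_w>\sup_\tau\Ent(r_{\zeta^c}(\tau,\cdot))$, then $\Xi^\dagger=\{\zeta^c\}$.
\end{theorem}

The proof is in Section \ref{a:osc}. It follows that calibration is the only restriction on the limit.

\begin{corollary}\label{c:all}
Assume \textup{(A)}. An element $\xi\in\Xi$ is calibrated for $P_0$ if and only if there are laws $P_i$, with continuous positive conditional densities, such that $\|Q_i-Q_0\|_\infty\to0$ and $\sup_{s\in\Xi^*(P_i)}\|s-\xi\|_\infty\to0$.
\end{corollary}

\begin{proof}
Elements of $\Xi^*(P_i)$ are calibrated for $P_i$, and $\|F_i-F_0\|_\infty\le L\|Q_i-Q_0\|_\infty$. So their limit is calibrated for $P_0$. Conversely, approximate a calibrated $\xi$ uniformly by smooth $\zeta$ with positive derivatives. Then $\bar T_\zeta$ tends to the identity, so $\zeta^c\to\xi$. For each $\zeta$ choose $w$ with $c_w$ large, then $N$ large, and apply parts (i) and (iii) of Theorem \ref{t:osc}.
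\end{proof}

\subsection{Tolerance at a Given Sample Size}

\begin{theorem}\label{t:tol}
Assume \textup{(A)} and \textup{(B)}, and let $0<\epsilon_n\to0$. Call a sequence $P_n$ admissible if its conditional densities satisfy \textup{(A)} with a common constant and $\|Q_n-Q_0\|_\infty\le\epsilon_n$. Let the sample of size $n$ come from $P_n$.

\textup{(i)} If $n\epsilon_n\to0$, the posterior concentrates on $\Xi^*(P_0)$ for every admissible sequence.

\textup{(ii)} Suppose that $n\epsilon_n\to\infty$ and $f_0$ is Lipschitz. For every $\zeta\in\Xi_a\cap C^2$ with positive derivatives on $[0,1]$, there is an admissible sequence for which the posterior concentrates on $\zeta^c$.
\end{theorem}

Part (ii) follows from Theorem \ref{t:osc} and \eqref{close}, with $c_w$ large and $N_n=\lceil C/\epsilon_n\rceil$. Part (i) is proved in Section \ref{a:tol}.

For example, let $P_0$ follow \eqref{model} exactly with positive slope, and let $\zeta$ have negative slope. Moving each response by at most $(\log n)/n$ can then make the posterior converge to a slope that is negative at every level in $(0,1)$.

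\section{Application to Heaped Data}

Reported incomes, ages and similar measurements tend to cluster near round numbers \cite{HR}. A smooth model of heaping on a grid of spacing $1/N$ is $f_N(y|x)\propto f_0(y|x)w(Ny)$. This is \eqref{fN} with $\zeta(\tau)=(\tau,\tau)$, so $\Sigma$ is the set of horizontal lines. By Theorem \ref{t:osc}, when $N\to\infty$ and $N/n\to0$ the posterior concentrates on the calibrated minimizers of
\begin{equation}\label{L0}
\KL(P_0,P_\xi)+c_w\Leb\{\tau:\beta_1(\tau)\ne0\}.
\end{equation}
Thus heaping acts as an $L_0$ penalty on the slope, and its weight does not decrease as the grid becomes finer. Penalties of this form appear in the free boundary problem of Alt and Caffarelli \cite{AC}.

Let $i(y)$ be the Kullback--Leibler divergence from $G$ of the law of $X$ given $Y=y$ under $P_0$. Comparison with the horizontal fit in \eqref{L0} shows that the limit has non-zero slope on a set of levels of measure at most $\E\,i(Y)/c_w$. If $c_w>\sup_yi(y)$, the slope vanishes at every level. Heaping preserves a monotone likelihood ratio, so under the assumption of Proposition \ref{p:sign} it can erase a trend but cannot reverse it.

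Consider the first simulation design of \cite{DG}. There $G$ is uniform, $\beta_1(\tau)=-0.3\,\tau(1-\tau)$, and
$$f_0(y|x)=\{b_x^2+4(1-b_x)y\}^{-1/2},\qquad b_x=0.6-0.3x .$$
For fixed $y$ this density varies in $x$ by a factor of at most $2$. Let $\Var_t$ denote variance under the law proportional to $f_0(y|x)^t\,dG(x)$. Then
$$i(y)=\int_0^1t\,\Var_t\{\log f_0(y|X)\}\,dt\le(\log2)^2/8<1/16 .$$
Take $w(v)=1+\frac12\cos2\pi v$. The inequality $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ gives $c_w\ge1/16$. Hence the posterior slope converges uniformly to zero, although the quantile curves have moved by only $O(1/N)$.

\section{Conclusion}

When the quantile curves are not linear, the simultaneous likelihood selects the lines that make the rank least dependent on the predictor, and labels them so that the rank is uniform. For densities with two bounded derivatives, the resulting bias has the same order as for separate fits. For rougher densities it can be larger by an exact power of $\epsilon$. With no bound on smoothness, perturbations of any order above $1/n$ can dictate the answer. Near-linearity of the quantile curves is therefore not enough to justify the method.

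We have treated one predictor, and we do not claim that the projection is unique. Limiting distributions and the coverage of credible bands under misspecification are not addressed. Theorem \ref{t:osc} uses prior mass on values of $k$ larger than $N$, so it does not apply when $k$ is restricted to a few small values.

\section{APPENDIX}

In Sections \ref{a:upper} and \ref{a:lower}, $\epsilon$ is small, $\lambda=\epsilon^{1/(1+\alpha)}$, and implied constants depend only on $\alpha$, $L$ and $G$.

\subsection{Upper Bound in Theorem \ref{t:bias}}\label{a:upper}

The case $\alpha=0$ is trivial, and $\alpha>2$ reduces to $\alpha=2$. So let $0<\alpha\le2$ and $a=\lambda^\alpha$. Write $\|\cdot\|$ for the norm of $L_2(d\tau\,dG)$. We identify a pair $h=(h_1,h_2)$ with the function $xh_1(\tau)+(1-x)h_2(\tau)$.

\emph{Step 1: a first bound.} The function $p(\tau,x)=f_0(Q_0(\tau|x)|x)=1/Q_0'(\tau|x)$ is bounded in $C^\alpha$, and $Q_0$ in $C^{1+\alpha}$, uniformly in $x$. Let $\xi^0=(Q_0(\cdot|1),Q_0(\cdot|0))$ and $R=Q_{\xi^0}-Q_0$. Then $|R|\le2\epsilon$, and the interpolation inequality for H\"older norms gives $|R'|\lesssim\epsilon/\lambda+\lambda^\alpha\lesssim a$. Hence $r_{\xi^0}=1+O(a)$ and $K^*\le\|r_{\xi^0}-1\|^2\lesssim a^2$.

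Fix $\xi\in\Xi^*(P_0)$, and write $T=T_\xi$, $r=r_\xi$, $D=T-\tau$ and $e=\xi-\xi^0$. By Lemma \ref{l:K}, $r$ is bounded, so $\|D'\|^2=\|r-1\|^2\lesssim K^*\lesssim a^2$. Also $|D|\asymp|Q_\xi-Q_0|=|e+R|$. Thus $\int e(\tau,x)^2\,dG\lesssim a^2$ for every $\tau$. As $e$ is affine in $x$,
$$\|e\|_\infty+\|D\|_\infty\lesssim a .$$
This proves the bound for $\alpha\le1$. From now on let $1<\alpha\le2$. From $q_\xi=r/p(T,x)$ we also get $\|e'\|\lesssim a$.

\emph{Step 2: the first-order condition.} Let $h$ be a pair that vanishes at $0$ and $1$ and has $\|h'\|_\infty\lesssim1$. We claim that
\begin{equation}\label{foc}
\iint D'\,(ph)'\,d\tau\,dG=O(\lambda^{2\alpha-1}).
\end{equation}
Both derivatives of $\xi^0$ are at least $1/L$. Hence the set $E=\{\tau:\min_j\xi_j'(\tau)<1/(2L)\}$ has measure $O(a^2)$. Define $\tilde h$ by $\tilde h(0)=0$, with $\tilde h'=0$ on $E$, and with $\tilde h'$ equal on $E^c$ to $h'$ minus its average over $E^c$. Then $\tilde h(1)=0$ and $\|\tilde h'-h'\|\lesssim a$. Moreover $\xi+t\tilde h\in\Xi_a$ for small $|t|$.

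Along this path $|\partial_tr|\lesssim r$, because $\tilde h'=0$ on $E$ and $r$ is bounded below off $E$. So we may differentiate \eqref{split} under the integral. The derivative of $r$ at $t=0$ is
$$\dot r=\{p(T,x)\tilde h\}'=p'(T,x)\,r\,\tilde h+p(T,x)\,\tilde h',$$
which integrates to zero. Minimality gives $\iint\dot r\log r=0$. Since $|\dot r|\lesssim r$ and $r|\log r-r+1|\le(r-1)^2$, we get $\iint D'\dot r=O(a^2)$. Finally,
$$\|\dot r-(ph)'\|\lesssim a+\|D\|_\infty^{\alpha-1}\lesssim\lambda^{\alpha-1},$$
and \eqref{foc} follows from the Cauchy--Schwarz inequality.

\emph{Step 3: duality.} We use a duality argument of Aubin--Nitsche type \cite{Ciarlet}. The functions $p$ and $1/p$ are Lipschitz in $\tau$. Hence $\langle e,h\rangle=\iint(pe)'(ph)'\,d\tau\,dG$ is an inner product on $H_0^1((0,1);\mathbb R^2)$, uniformly equivalent to the usual one. Fix $\tau_0$ and a coordinate vector $u\in\mathbb R^2$. Let $h$ represent the functional $e\mapsto u^\top e(\tau_0)$, so that $\|h'\|\lesssim1$.

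Put $z=(x,1-x)^\top$ and $A_i(\tau)=\int p^{2-i}(p')^izz^\top dG$ for $i=0,1,2$. The equation defining $h$ integrates to
$$A_0h'+A_1h=v+u\,1_{(0,\tau_0)}+\int_0^\tau(A_1h'+A_2h)$$
for a constant vector $v$. Integrating once more shows that $|v|\lesssim1$. The matrix $A_0$ is Lipschitz and uniformly positive definite, and $A_1,A_2$ are bounded in $C^{\alpha-1}$. Therefore $h'$ is bounded, and then it is bounded in $C^{\alpha-1}$ on each side of $\tau_0$. The same holds for $\psi=(ph)'$. Mollifying at scale $\lambda$ on each side gives a bounded $\psi_\lambda$ with $|\psi-\psi_\lambda|\lesssim\lambda^{\alpha-1}$ and $|\psi_\lambda'|\lesssim\lambda^{\alpha-2}$.

Let $S=D-pe$. Taylor's formula gives $D=p(e+R)+O(a^2)$, and $a^2\le\epsilon$. Thus $\|S\|_\infty\lesssim\epsilon$, while $\|S'\|\lesssim a$. Integrating by parts against $\psi_\lambda$ on each side of $\tau_0$,
$$\Big|\iint S'\psi\Big|\lesssim a\lambda^{\alpha-1}+\epsilon+\epsilon\lambda^{\alpha-2}\lesssim\lambda^{2\alpha-1}.$$
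With \eqref{foc}, this gives $u^\top e(\tau_0)=\iint(D'-S')\psi=O(\lambda^{2\alpha-1})$. Since $|R|\le2\epsilon\le2\lambda^{2\alpha-1}$, the proof is complete. \qed

\subsection{Lower Bound in Theorem \ref{t:bias}}\label{a:lower}

For $\alpha\ge2$ take $f_0=1+c\,\epsilon\,x(1-x)\cos\pi y$ with $c$ small. The median is $1/2$ at $x=0$ and $x=1$, and differs from $1/2$ by order $\epsilon$ at $x=1/2$. Every line then has error of order at least $\epsilon$.

Let $\alpha<2$. Put $\tilde x=x-\E X$, $N=\lceil1/\lambda\rceil$ and $a=a_0N^{-\alpha}$, where $a_0\le1$ is a small constant. For a number $t$ chosen below, let
$$f_0(y|x)=1+a\cos\{2\pi N(y-t\tilde x)\}.$$
Then $|Q_0(\tau|x)-\tau|\le a/N$ and $f_0\in\mathcal F(\alpha,\epsilon)$.

Label the lines of $\xi\in\Xi_a$ by their height $v$ at $\E X$, writing them as $v+b(v)\tilde x$. Then $b(0)=b(1)=0$ and $|b'|\lesssim1$. Conversely, every such $b$ with $|b'|\le1$ occurs. By Lemma \ref{l:K}, elements of $\Xi^*(P_0)$ minimize
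$$I(b)=\int_0^1\mathcal E(v)\,dv,\qquad\mathcal E=\Ent\big[\{1+a\cos(\varphi+\theta\tilde x)\}(1+b'\tilde x)\big],$$
where $\varphi=2\pi Nv$ and $\theta=2\pi N(b(v)-t)$. Moreover,
\begin{equation}\label{slope}
\|Q_\xi-Q_0\|_\infty\ge\tfrac12\|b\|_\infty-a/N .
\end{equation}

Let $\sigma(\varphi,\theta)$ and $M(\varphi,\theta)$ be the slope and the residual variance in the least squares regression of $\cos(\varphi+\theta\tilde x)$ on $(1,\tilde x)$ under $G$. Both are $2\pi$-periodic in $\varphi$ and have bounded derivatives of every order, and $\sigma$ has mean zero in $\varphi$. We have $0\le M\le1$ and $M(\varphi,0)=0$. By the Riemann--Lebesgue lemma, $M\to1/2$ uniformly in $\varphi$ as $|\theta|\to\infty$. When $|b'|\lesssim a$, Taylor's formula gives
\begin{equation}\label{expand}
\begin{split}
\mathcal E&=\tfrac12\Var\{a\cos(\varphi+\theta\tilde x)+b'\tilde x\}+O(a^3)\\
&=\tfrac12a^2M(\varphi,\theta)+\tfrac12\Var(X)\{b'+a\sigma(\varphi,\theta)\}^2+O(a^3).
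\end{split}
\end{equation}
If $|b'|$ exceeds a large multiple of $a$, the inequality $\Ent(r)\ge\Var(r)/(2\sup r)$ gives $\mathcal E\ge a^2$. So for every $b$,
\begin{equation}\label{low}
I(b)\ge\tfrac12a^2\int_0^1M(\varphi,\theta)\,dv-Ca^3 .
\end{equation}

\emph{The case $\alpha<1$.} Take $t=a/32$, so that $Nt\to\infty$. Let $b_0=t$ on $[1/16,15/16]$, and let it decrease linearly to zero at both ends. Then $\mathcal E=0$ on the middle interval, and \eqref{expand} gives $I(b_0)\le\frac9{64}a^2+Ca^3$. If $\|b\|_\infty\le t/2$, then $|\theta|\ge\pi Nt$, and \eqref{low} gives $I(b)\ge(\frac14-o(1))a^2-Ca^3$. For small $a_0$, every minimizer therefore has $\|b\|_\infty>t/2$. By \eqref{slope}, its error is at least of order $a\asymp\epsilon^{\kappa(\alpha)}$.

\emph{The case $1\le\alpha<2$.} Now $aN\le1$ and $aN^2\to\infty$. Let $W(\theta)$ be the mean of $M(\varphi,\theta)$ over $\varphi$. Since $W(-\infty)=1/2$ and $W(0)=0$, there is $\theta_0$ with $W'(\theta_0)<0$. Take $t=-\theta_0/(2\pi N)$, so that $\theta=\theta_0+2\pi Nb$. By \eqref{low},
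\begin{equation}\label{low2}
I(b)\ge\tfrac12a^2W(\theta_0)-Ca^2N\|b\|_\infty-Ca^3 .
\end{equation}
For a small constant $\rho>0$, consider
$$b_0(v)=\rho a^2Nv(1-v)-a\int_0^v\sigma(2\pi Nu,\theta_0)\,du .$$
This function vanishes at both ends, and $|b_0'|\lesssim a$. For it,
$$\theta-\theta_0=2\pi\rho(aN)^2v(1-v)+O(a),\qquad b_0'+a\sigma(\varphi,\theta)=O(\rho a^2N+a^2).$$
Expand $M$ about $\theta_0$ in \eqref{expand}, and use $\int_0^1\partial_\theta M(2\pi Nv,\theta_0)v(1-v)\,dv\to W'(\theta_0)/6$. We obtain
$$I(b_0)\le\tfrac12a^2W(\theta_0)+\big\{\tfrac\pi6\rho W'(\theta_0)+C\rho^2+o(1)\big\}a^4N^2+Ca^3 .$$
For small $\rho$ the expression in braces has a negative limit, and $a^3=o(a^4N^2)$. Comparison with \eqref{low2} shows that every minimizer has $\|b\|_\infty\gtrsim a^2N$. Since $a/N=o(a^2N)$ and $a^2N\asymp\epsilon^{\kappa(\alpha)}$, the result follows from \eqref{slope}. \qed

\subsection{Proof of Theorem \ref{t:osc}}\label{a:osc}

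The argument follows the pattern of $\Gamma$-convergence \cite{Braides}, with the lower bound in a dual form suited to Lemma \ref{l:post}. We use Fej\'er's lemma after a change of variable. Let $\Phi$ be continuous and $1$-periodic, let $\psi\in L_1[0,1]$, and let $v\in C^1[0,1]$ have non-vanishing derivative. Then
\begin{equation}\label{fejer}
\int_0^1\psi\,\Phi(Nv)\to\int_0^1\psi\int_0^1\Phi ,
\end{equation}
uniformly over compact sets of such pairs $(\psi,v)$ in $L_1\times C^1$.

Write $V(x,y)=F_\zeta(y|x)$. Along a line $\ell$,
$$\frac d{dx}V(x,\ell(x))=\frac{(\ell_1-\ell_2)-(\zeta_1-\zeta_2)(V)}{q_\zeta(V|x)} .$$
This vanishes only if $\ell$ shares a point and a slope with a line of $\Sigma$, that is, only if $\ell\in\Sigma$. So \eqref{fejer} applies along lines, uniformly over lines at distance at least $\delta>0$ from $\Sigma$.

\emph{Step 1: minimizers of $J$.} Suppose that $\xi^i\to\xi$ in $\Xi_a$. Then $\bar T_{\xi^i}\to\bar T_\xi$ uniformly, and each compact subset of the open set $A(\xi)$ eventually lies in $A(\xi^i)$. So the penalty is lower semicontinuous on $\Xi_a$, and $J$ is lower semicontinuous on $\Xi$. The penalty is $c_w$ times the probability that the line through $(X,Y)$ is not in $\Sigma$, so it is the same for $\xi$ and $\xi^c$. By Lemma \ref{l:K}, $\Xi^\dagger$ is a non-empty compact set of calibrated elements.

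A line of $\Sigma$ is determined by the probability below it. Hence a calibrated $\xi$ equals $\zeta^c$ off $A(\xi)$, and their derivatives agree almost everywhere there. Thus
$$J(\xi)-J(\zeta^c)=\int_{A(\xi)}\{\Ent(r_\xi)+c_w-\Ent(r_{\zeta^c})\}\,d\tau ,$$
which proves (iii).

\emph{Step 2: test functions.} Let $\xi\in\Xi$ and $t<J(\xi)$. We verify condition (ii) of Lemma \ref{l:post} at $\xi$ for the sequence $P_N$. If $K(\xi)=\infty$, a continuous $\phi$ from \eqref{DV} suffices, since $P_N\to P_0$ weakly.

Otherwise $\xi\in\Xi_a$. Let $\Omega$ be the complement in $[0,1]^2$ of the union of the lines $\xi(\tau)$ with $\tau\notin A(\xi)$. It is relatively open, and $P_0(\Omega)=\int_{A(\xi)}\bar r_\xi$. Choose a continuous $\phi$, and a continuous $\chi$ with values in $[0,1]$ and compact support in $\Omega$, such that
$$P_0\phi-\log P_\xi e^\phi+c_wP_0\chi>t .$$
Put $\phi_N=\phi+\chi\log w(NV)$. Applying \eqref{fejer} in $y$ gives $P_N\phi_N\to P_0\phi+c_wP_0\chi$. Since $w^\chi\le1+\chi(w-1)$, every $s\in\Xi$ satisfies
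$$P_se^{\phi_N}\le P_se^\phi+\int_0^1\Gamma_N(s(\tau))\,d\tau,\qquad\Gamma_N(\ell)=\int\big[e^\phi\chi\{w(NV)-1\}\big](x,\ell(x))\,dG(x).$$
By compactness there is $\delta>0$ with the following property: any line within $\delta$ of a line of $\xi$ either misses the support of $\chi$ or is at distance at least $\delta$ from $\Sigma$. In the first case $\Gamma_N=0$. In the second, $\Gamma_N\to0$ uniformly. The condition therefore holds for a small neighbourhood $\mathcal O$ of $\xi$.

\emph{Step 3: a nearly optimal family of lines.} Let $t>\min J$ and $\xi^\dagger\in\Xi^\dagger$. Put $\xi=(1-\rho)\xi^\dagger+\rho\zeta^c$. Then $A(\xi)\subset A(\xi^\dagger)$, so $J(\xi)<t$ for small $\rho>0$. Both derivatives of $\xi$ are bounded above and below.

Let $r_N$, $T_N$ and $I_N$ denote $r_\xi$, $T_\xi$ and $I(\xi)$ computed under $P_N$. Then $r_N=w_Nr_\xi+o(1)$ uniformly, where $w_N(\tau,x)=w(NV(x,Q_\xi(\tau|x)))$. For almost every $\tau\in A(\xi)$, \eqref{fejer} gives
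$$\Ent(r_N)\to\Ent(r_\xi)+c_w\bar r_\xi .$$
For $\tau\notin A(\xi)$ the factor $w_N$ does not depend on $x$, so
$$\Ent(r_N)=(\bar r_N/\bar r_\xi)\Ent(r_\xi)+o(1).$$
The functions $\bar r_N$ are bounded and their primitives converge to $\bar T_\xi$, so they converge weak$^*$ to $\bar r_\xi$. Integrating in $\tau$,
$$I_N\to I(\xi)+c_w\int_{A(\xi)}\bar r_\xi\,d\tau<t .$$
By Lemma \ref{l:K}, $\xi^N=\xi\circ\bar T_N^{-1}$ has $\KL(P_N,P_{\xi^N})=I_N$.

Now let $\mathcal C$ be closed and disjoint from $\Xi^\dagger$, and take $\min J<t<\min_{\mathcal C}J$. Step 2, \eqref{DV} and a finite covering give $\inf_{s\in\mathcal C}\KL(P_N,P_s)>t$ for large $N$. This proves (i).

\emph{Step 4: prior mass.} Let $N=N_n$ and $k=\lceil\sqrt{nN}\,\rceil$, so that $N/k\to0$ and $k/n\to0$. The maps $\bar T_N$ are uniformly bi-Lipschitz, and $(\xi^N)'=(\xi'/\bar r_N)\circ\bar T_N^{-1}$ is uniformly bounded above and below. The density $f_N(y|x)$ changes by $o(1)$ when $y$ changes by $O(1/k)$. Hence $|\bar r_N(\tau)-\bar r_N(v)|\le C|\xi'(\tau)-\xi'(v)|+o(1)$ for $|\tau-v|=O(1/k)$, and
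$$\omega((\xi^N)',m/k)\le C\omega(\xi',C/k)+o(1)\to0 .$$
Apply Lemma \ref{l:mass} to $\xi^N$ with a small fixed $\eta$. By (B), the resulting set $\mathcal B_n$ has prior mass $e^{-O(k)}=e^{-o(n)}$. For $s\in\mathcal B_n$, the functions $f_N(Q_s|x)q_s$ and $f_N(Q_{\xi^N}|x)q_{\xi^N}$ are bounded above and below, and they differ by at most $C\eta+o(1)$ in $L_1$. By \eqref{split}, $\KL(P_N,P_s)\le I_N+C\eta+o(1)$. So condition (i) of Lemma \ref{l:post} holds for small $\eta$, and part (ii) of the theorem follows. \qed

\subsection{Proof of Theorem \ref{t:tol}(i)}\label{a:tol}

Enlarge $L$ so that (A) holds for all $f_n$. Then $\|F_n-F_0\|_\infty\le L\epsilon_n$, so $f_n\to f_0$ weak$^*$. Put $\Lambda(s)=\prod_if_s(Y_i|X_i)$ and $h_0=P_0\log f_0$. By compactness, it suffices to show that each $\xi\notin\Xi^*(P_0)$ has a neighbourhood of vanishing posterior probability.

Choose $\eta>0$ with $K(\xi)>K^*+5\eta$. By \eqref{DV}, there are a neighbourhood $\mathcal O$ of $\xi$ and a continuous $\phi$ such that $P_0\phi>K^*+5\eta$ and $P_se^\phi\le1$ on $\mathcal O$. By uniform approximation we may assume that $\psi=e^\phi/f_0$ is continuously differentiable. Fix $R>1$ with $L\|\psi\|_\infty/R<\eta/2$, and $\delta\in(0,1)$ with $\delta\log R<\eta$.

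Apply Jensen's inequality on the set in \eqref{box}, and then Chebyshev's inequality. With probability tending to one,
\begin{equation}\label{den}
\int\Lambda\,d\Pi\ge e^{n(h_0-K^*-\eta)},\qquad\prod_i\psi(X_i,Y_i)\ge e^{n(K^*+5\eta-h_0)} .
\end{equation}
Since $\E\Lambda(s)\le L^n$, sets of prior mass at most $e^{-C_0n}$ can be discarded, for a suitable constant $C_0$. By (B), we may thus assume $k+m\le C_1n$.

\emph{Step 1: the region of large density.} For a small constant $\rho>0$ let
$$S_s=\{\tau:s_1'(\tau)+s_2'(\tau)<\rho k/n\},$$
and let $H_s\subset[0,1]^2$ be the union of the lines $s(\tau)$ with $\tau\in S_s$. Constants in this step do not depend on $\rho$.

Put $j_n=\lfloor\delta n/8\rfloor$. By \eqref{deriv}, $S_s$ is covered by the supports of those $B_{j,m-1}$ for which the spacing $\gamma_j$ of $s_1$ is below $\rho/n$. Each such support meets $S_s$ in at most $m^2$ intervals. So $S_s$ is a union of at most $j_n$ intervals, unless more than $j_n/m^2$ spacings are below $\rho/n$. Any proper subset of $i$ spacings has joint density at most $(k+m)^i$, and for $C_1\rho<1$ the spacings cannot all be that small. The exceptional event therefore has prior probability at most $2^{C_1n}(C_1\rho)^{j_n/m^2}$. For small $\rho$ it can be discarded.

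For the remaining $s$, the set $H_s$ is covered by $j_n$ ordered strips between lines, of total width at most $C_1\rho$. Let $n_\rho=\lceil n/\rho\rceil$. Round both coordinates of each boundary line down to a multiple of $1/n_\rho$, and then raise the upper boundaries by $1/n_\rho$. The resulting region contains $H_s$ and has $P_n$-probability at most $C\rho$. It is determined by two non-decreasing sequences of length $2j_n$, so the number of such regions is at most
$$\binom{n_\rho+2j_n}{2j_n}^2\le(C/\rho)^{\delta n/2}.$$
A given region contains more than $\delta n$ observations with probability at most $2^n(C\rho)^{\delta n}$. Fix $\rho$ small enough. Then, with probability tending to one, no remaining $H_s$ contains more than $\delta n$ observations. On this event,
\begin{equation}\label{trunc}
\Lambda(s)\prod_i\psi(X_i,Y_i)\le R^{\delta n}\prod_iu_s(X_i,Y_i),\qquad u_s=f_s\psi\,(1_{H_s^c}+R^{-1}1_{H_s}).
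\end{equation}

\emph{Step 2: the mean of $u_s$.} Off $H_s$ we have $f_s(y|x)\le\lambda_x$, where $\lambda_x=n/\{\rho k\min(x,1-x)\}$. For $s\in\mathcal O$ we have $\iint f_0\psi f_s\,dy\,dG\le1$. Therefore
$$P_nu_s\le1+\frac\eta2+\int\Big|\int_0^1(f_n-f_0)\,\psi\min(f_s,\lambda_x)\,dy\Big|\,dG(x).$$
Integration by parts shows that the integral of $(f_n-f_0)\psi$ over any interval in $y$ is $O(\epsilon_n)$. Since $q_s(\cdot|x)$ is a spline of degree $m-1$, each set $\{y:f_s(y|x)>t\}$ is a union of at most $mk$ intervals. Integrating over $t\in[0,\lambda_x]$ bounds the inner integral by
$$C\epsilon_nk\lambda_x=\frac{Cn\epsilon_n}{\rho\min(x,1-x)} .$$
The inner integral is also at most $L\|\psi\|_\infty$ in absolute value. Since $n\epsilon_n\to0$, dominated convergence gives $P_nu_s\le e^\eta$ for large $n$, uniformly in $s$.

By Markov's inequality, \eqref{trunc} and the second bound in \eqref{den}, the integral of $\Lambda$ over the remaining part of $\mathcal O$ is at most $e^{n(h_0-K^*-2\eta)}$ with probability tending to one. The first bound in \eqref{den} completes the proof. \qed

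\end{document}
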